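\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{axiom}[theorem]{Axiom}

\newcommand{\X}{\mathcal X}
\newcommand{\Y}{\mathcal Y}
\newcommand{\E}{\mathbb E}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\law}{\mathrm{law}}

\title{Security Analysis of Arbitrary Online Learners:\\
Sample Complexity Is a Lower Bound on Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A security analysis of online learning usually fixes an algorithm and bounds what a poisoning attack can do to it. We analyze all algorithms at once in the attack model of Kloft and Laskov, where an attacker knows the learner's state, supplies a random fraction $\nu$ of the traffic, and cannot touch the rest. We prove that, for every statistical problem with bounded loss, a learner that withstands this attack with $M$ bits of memory, its clock included, can be replaced by an estimator that sees only $O(M\log^4 M/\nu^2)$ independent points. The bound is optimal up to logarithmic factors and does not depend on the domain. Hence every lower bound on sample complexity gives a lower bound on the memory of secure learners. For testing and estimation, a sliding window of $O(M/\nu^2)$ points suffices and is itself secure. For change detection we determine the memory up to lower-order terms and a small margin in the threshold: it is the logarithm of the least dimension in which a centroid separates normal from abnormal traffic by more than $\nu/(1-\nu)$. As an application, monitoring a histogram of $K$ symbols takes $\Omega(K)$ bits for any fixed $\nu>0$, whereas $\log_2K+O(1)$ hidden bits and a clock are enough.
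\end{abstract}

\section{Introduction}\label{sec:intro}

Online learners process far more data than they can store. A network monitor, for example, may inspect billions of requests while keeping only a small summary. On innocuous data this costs little, because a long stream can make up for a small memory. To decide whether a distribution on $K$ symbols is uniform one has to see about $\sqrt K$ points \citep{Pan08}, yet $O(\log K)$ bits of memory suffice \citep{BerOrdSha22}. In security applications, however, part of the stream comes from an attacker, who uses it to corrupt the summary. Such \emph{poisoning} attacks raise the question whether a learner can be made secure at all \citep{BarNelSeaJosTyg06}.

For the online centroid anomaly detector this question was studied by \citet{NelJos06} and by \citet{KloLas10}. The latter considered an attacker who knows the current model and supplies each point with probability $\nu$. They showed that the expected displacement of the centroid is at most $\nu/(1-\nu)$ radii, provided all innocuous points are accepted. They doubted that meaningful results could be obtained without fixing the algorithm and the attack, and left more complex learners to future work. Later work computes attacks and certificates for a given update rule \citep{ZhaZhuLes20,BosLesFazDvi25}. This leaves open what the \emph{best} learner can achieve, and whether a better summary could offer both security and the economy of online learning.

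Our main contribution is an answer for every learning problem. Suppose that a problem needs $N$ clean, independent points when there is no attacker and no limit on memory. We show that any online learner that solves it under poisoning needs
\[
  \Omega\!\left(\frac{\nu^2N}{\log^4N}\right)\quad\text{bits of memory}
\]
(Theorem~\ref{th:main}, for a fixed tolerance in the loss). Memory includes the step counter, so a stream of length $T$ contributes only $\log_2(T+1)$ bits. No assumption is made on the update rule, the family of distributions or the form of the output. In particular, filters, robust statistics and false positive monitors are all covered, as they are part of the learner. Up to a factor $\nu^2$, logarithms and the size of one point, a secure learner needs as much memory as one that stores its training set. To our knowledge, no bound of this generality was known; earlier work is discussed in Section~\ref{sec:discussion}.

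The analysis has four steps.
\begin{enumerate}
\item \emph{The optimal attack.} After introducing the models in Section~\ref{sec:models}, we derive in Section~\ref{sec:attack} the optimal attack against an arbitrary learner. It assigns one statistic of the data to each state.
\item \emph{Its effectiveness.} Section~\ref{sec:main} proves the main theorem. The difficulty is that the attacker cannot delete points, so a learner may exploit rare events that a small sample misses. We overcome it with a concentration inequality for a tree of posterior samples.
\item \emph{Matching defenses.} Section~\ref{sec:window} turns any secure learner into a secure finite-window learner. Section~\ref{sec:centroid} shows that for change detection a centroid in a suitable feature space is essentially optimal.
\item \emph{Constraints on the attacker.} Section~\ref{sec:key} bounds what is gained by hiding a few bits of the state.
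\end{enumerate}
Section~\ref{sec:case} applies the results to histogram monitoring. The proof of the concentration inequality is in the Appendix.

Two assumptions deserve a remark. As in \citet{KloLas10}, the attacker knows the learner's state, and Section~\ref{sec:case} shows that the main theorem fails without this. Moreover, the analysis is information-theoretic: neither the attacks nor the estimators derived from them are claimed to be computationally efficient.

\section{Learning and Attack Models}\label{sec:models}

Data points belong to a finite set $\X$ with $|\X|\ge2$, such as the byte strings of bounded length. None of our general lower bounds depends on $|\X|$. We write $Pf=\sum_xP(x)f(x)$, and $\TV$ for the total variation distance. Constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute unless parameters are declared fixed.

\subsection{Learning Tasks}

\begin{definition}[Task]
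A \emph{task} consists of a family $(P_\theta)_{\theta\in\Theta}$ of distributions on $\X$, a finite set $\Y$ of at least two outputs, and a loss $L:\Theta\times\Y\to[0,1]$. It is a \emph{decision task} if $L(\theta,y)=\mathbf 1\{y\ne y_\theta\}$ for given answers $y_\theta\in\Y$. It is an \emph{estimation task with accuracy $\varepsilon$} if $L(\theta,y)=\mathbf 1\{\mathrm{dist}(y,c_\theta)>\varepsilon\}$ for given points $c_\theta$ of a metric space containing $\Y$.
\end{definition}

The set $\Theta$ may be infinite. In a general task many unrelated outputs can be good for the same $\theta$, as when the output is a classifier, a set of signatures or a list of candidates.

\subsection{Online Learners}

\begin{definition}[Learner]
An \emph{online learner} for streams of length $T\ge1$ has disjoint finite sets of states $V_0=\{v_0\},V_1,\dots,V_T$. On reading $x$ in a state $v\in V_{t-1}$ it moves to $v'\in V_t$ with probability $\kappa(v'\mid v,x)$. In a final state $v\in V_T$ it outputs $y(v)\in\Y$. Its \emph{size} is $W=\sum_t|V_t|$ and its \emph{memory} is $M=\log_2W$.
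\end{definition}

An algorithm that keeps $S$ bits between points has $M\le S+\log_2(T+1)$. Computation within a step is free. We denote by $b\in[1,M]$ a number such that the learner has at most $2^b$ distinct outputs. The choice $b=M$ is always valid.

\subsection{Poisoning Attack}

\begin{axiom}\label{ax:attack}
Let $0<\nu<1$. At each step, independently of the past, the learner receives with probability $1-\nu$ a fresh innocuous point drawn from $P_\theta$, and with probability $\nu$ a point chosen by the attacker. The choice may be random and may depend on $\theta$ and on all previous points and states.
\end{axiom}

This is the limited bandwidth model of \citet{KloLas10} with an arbitrary learner in place of the centroid. They confine attack points to the current acceptance region. Here a learner can enforce such a constraint by ignoring the points it rejects.

\begin{definition}[Security]
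A learner is \emph{$(\nu,\beta)$-secure} for a task if its expected loss is at most $\beta$ for every $\theta$ and every attack satisfying Axiom~\ref{ax:attack}.
\end{definition}

\section{Poisoning Attack against an Arbitrary Learner}\label{sec:attack}

\subsection{An Optimal Attack}

For fixed $\theta$ the attacker faces a Markov decision process, as observed by \citet{ZhaZhuLes20} and \citet{BosLesFazDvi25}. Put $U_\theta(v)=1-L(\theta,y(v))$ for final states, and for the other states define recursively
\[
  F_{\theta,v}(x)=\sum_{v'}\kappa(v'\mid v,x)\,U_\theta(v'),\qquad
  U_\theta(v)=(1-\nu)P_\theta F_{\theta,v}+\nu\min_xF_{\theta,v}(x).
\]

\begin{proposition}\label{prop:opt}
An optimal attack sends a minimizer of $F_{\theta,v}$ whenever the learner is in state $v$. The learner is $(\nu,\beta)$-secure if and only if $U_\theta(v_0)\ge1-\beta$ for all $\theta$.
\end{proposition}

\begin{proof}
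The value of $U_\theta$ at the current state is a submartingale under every attack, and a martingale under the stated one.
\end{proof}

We call $f_{\theta,v}=F_{\theta,v}-\min_xF_{\theta,v}(x)$ the \emph{gain} at $v$. It takes values in $[0,1]$ and satisfies
\begin{equation}\label{eq:gain}
  F_{\theta,v}(x)-U_\theta(v)=f_{\theta,v}(x)-(1-\nu)P_\theta f_{\theta,v}.
\end{equation}
The \emph{normalized gain} is $g_{\theta,v}=f_{\theta,v}/\|f_{\theta,v}\|_\infty$, with $g_{\theta,v}=0$ if $f_{\theta,v}=0$.

\subsection{Steering a Secure Learner}

By Eq.~\eqref{eq:gain}, a secure learner does not need genuine data. Any point will do whose gain is at least $1-\nu$ times that of an average innocuous point. The next lemma applies this to several distributions at once.

\begin{lemma}[Steering]\label{lem:steer}
Consider a $(\nu,\beta)$-secure learner, parameters $\theta_1,\dots,\theta_m$, not necessarily distinct, and $\delta\ge0$. Suppose that in every non-final state $v$
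\begin{equation}\label{eq:steer}
  \max_x\frac1m\sum_{l=1}^mf_{\theta_l,v}(x)\;\ge\;\frac{1-\nu}m\sum_{l=1}^mP_{\theta_l}f_{\theta_l,v}-\delta .
\end{equation}
Then one of the learner's outputs $y$ satisfies $\frac1m\sum_lL(\theta_l,y)\le\beta+T\delta$.
\end{lemma}

\begin{proof}
Let $\bar U=\frac1m\sum_lU_{\theta_l}$. In a non-final state $v$ take the maximizer $x$ in Eq.~\eqref{eq:steer}. Averaging Eq.~\eqref{eq:gain} over $l$ gives $\sum_{v'}\kappa(v'\mid v,x)\bar U(v')\ge\bar U(v)-\delta$, so some successor has $\bar U(v')\ge\bar U(v)-\delta$. Starting from $\bar U(v_0)\ge1-\beta$, we reach a final state with $\bar U\ge1-\beta-T\delta$.
\end{proof}

\section{Attack Effectiveness for Arbitrary Tasks}\label{sec:main}

The following is the main theorem of this paper. The case $\gamma=\nu$ concerns clean samples and gives the bound announced in the introduction.

\begin{theorem}\label{th:main}
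Suppose that a task has a $(\nu,\beta)$-secure learner with memory $M$ and at most $2^b$ outputs. Let $0<\gamma\le\nu$ and $0<\eta<1$. Then there is a randomized estimator using
\[
  N=O\!\left(\frac{M+\log(1/\eta)}{\gamma^2}\,\log^4\frac{2b}{\eta}\right)
\]
points with the following property. For every $\theta\in\Theta$ and every distribution $R$ on $\X$, its expected loss on $N$ independent points from $(1-\nu+\gamma)P_\theta+(\nu-\gamma)R$ is at most $\beta+\eta$.
\end{theorem}

\subsection{A Tree of Posterior Samples}

A first attempt is to run the learner on points resampled from a small sample. With $N\approx M/\nu^2$ points, the empirical means of all $W$ normalized gains are accurate to within $\nu$. But Eq.~\eqref{eq:gain} asks for \emph{relative} accuracy. A gain may be concentrated on an event of probability below $M/N$, and in some states the sample will then miss that event altogether.

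Lemma~\ref{lem:steer} offers a second resource. If we steer for $m$ parameters at once, we can afford to send for each of them an event of probability about $\nu/m$ without having seen it. However, the resulting output is only useful if it generalizes beyond these $m$ parameters, for which we need $m\gtrsim b$. Probabilities between $\nu/m$ and $M/N$ are then covered by neither resource. We close this gap by letting the parameters share their samples hierarchically, with one level for each dyadic scale.

Let $\pi$ be a finitely supported prior on $\Theta$, and let $n,J\ge1$ be integers. Under the \emph{reference law}, $Z_{J+1}=\theta$ is drawn from $\pi$, and given $\theta$ the \emph{batches} $Z_0,\dots,Z_J\in\X^n$ consist of independent points from $P_\theta$. Let $p_k(\cdot\mid Z_{<k})$ be the conditional law of $Z_k$ given $Z_0,\dots,Z_{k-1}$.

\begin{definition}[Posterior tree]
Take a complete binary tree of depth $J$ and attach one further child, called a \emph{terminal}, to each of its $m=2^J$ leaves. Label the vertices from the root downwards. Given all labels at depths less than $k$, the labels at depth $k$ are independent, and each has law $p_k$ conditioned on the labels of its ancestors. The labels of the terminals are denoted by $\theta_1,\dots,\theta_m$.
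\end{definition}

The labels along any fixed path from the root to a terminal follow the reference law.

\begin{lemma}[Tree inequality]\label{lem:tree}
Fix functions $f_\theta:\X\to[0,1]$, $\theta\in\Theta$, and put
\[
  h=\max_x\frac1m\sum_{l=1}^mf_{\theta_l}(x),\qquad G=\frac1m\sum_{l=1}^mP_{\theta_l}f_{\theta_l}.
\]
For $0<\gamma\le1$ and $0<\delta<1$,
\[
  \Pr\big[G>(1+\gamma)h+\delta\big]\;\le\;\Big\lceil\log_2\frac m\delta\Big\rceil\exp\Big(-\frac{\gamma^2n}{100J^3}\Big).
\]
\end{lemma}

The point is that the exponent does not depend on how small $G$ is, and depends on $m$ only through $J=\log_2m$. The proof is given in Appendix~\ref{app:tree}.

\subsection{Proof of the Main Theorem}

\begin{proof}[Proof of Theorem~\ref{th:main}]
(a) \emph{Absorbing the contamination.} Regard each pair $(\theta,R)$ as a parameter with distribution $P'=(1-\nu+\gamma)P_\theta+(\nu-\gamma)R$ and loss $L(\theta,\cdot)$. Define $\nu'$ by $1-\nu'=(1-\nu)/(1-\nu+\gamma)$. Since $(1-\nu')P'\ge(1-\nu)P_\theta$, an attack of rate $\nu'$ on $P'$ is an attack of rate $\nu$ on $P_\theta$. So the learner is $(\nu',\beta)$-secure for the enlarged task, and
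\begin{equation}\label{eq:slack}
  (1-\nu')(1+\gamma)\le1 .
\end{equation}
From now on $\theta$, $P_\theta$ and the gains refer to the enlarged task and the rate $\nu'$. We need an estimator for clean samples from $P_\theta$.

(b) \emph{One output serves the terminals.} Set
\[
  J=\Big\lceil\log_2\frac{4b}{\eta^2}\Big\rceil,\quad m=2^J,\quad \delta=\frac\eta{3T},\quad
  n=\Big\lceil\frac{100J^3}{\gamma^2}\ln\frac{3W\lceil\log_2(m/\delta)\rceil}\eta\Big\rceil,
\]
and $N=(J+1)n$. As $T\le W$ and $b\le M$, this $N$ has the stated order. Fix a finitely supported prior $\pi$ and draw its posterior tree. Apply Lemma~\ref{lem:tree} to the gains of each non-final state. By a union bound and Eq.~\eqref{eq:slack}, with probability at least $1-\eta/3$ Eq.~\eqref{eq:steer} holds at rate $\nu'$ in all these states. Lemma~\ref{lem:steer} and $L\le1$ give
\begin{equation}\label{eq:emp}
  \E\min_y\frac1m\sum_lL(\theta_l,y)\le\beta+\frac{2\eta}3,
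\end{equation}
where $y$ ranges over the learner's outputs.

(c) \emph{Generalization.} Condition on all batches in the tree. Then the $\theta_l$ are independent, and $\theta_l$ follows the posterior given the $N$ points on its path. Let $r_l(y)$ be the conditional mean of $L(\theta_l,y)$. By Hoeffding's lemma and the maximal inequality for $2^b$ sub-Gaussian variables,
\[
  \E\max_y\frac1m\sum_l\big(r_l(y)-L(\theta_l,y)\big)\le\sqrt{\frac{b\ln2}{2m}}\le\frac\eta3 .
\]
Together with Eq.~\eqref{eq:emp} this yields
\[
  \frac1m\sum_l\E\min_yr_l(y)\le\E\min_y\frac1m\sum_lr_l(y)\le\beta+\eta .
\]
Every path follows the reference law. Hence each term $\E\min_yr_l(y)$ is the $\pi$-average loss of the estimator that minimizes the posterior expected loss given $N$ points.

(d) \emph{Removing the prior.} The randomized estimators from $\X^N$ to $\Y$ form a compact polytope, on which the expected loss under each $\theta$ is linear. By (c) and the minimax theorem, every finite subset of $\Theta$ admits an estimator with expected loss at most $\beta+\eta$ on all its elements. By compactness, one estimator works for all of $\Theta$.
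\end{proof}

\subsection{Concluding Remarks}

Theorem~\ref{th:main} is optimal in both $M$ and $\nu$ up to logarithmic factors. Consider the estimation of a distribution on $K$ symbols to total variation $6\nu$. Under attack, the histogram of $T=\lceil K/\nu^2\rceil$ points has expected error at most $\nu+\frac12\sqrt{K/T}\le\frac32\nu$. It is therefore $(\nu,\frac14)$-secure, and its memory is $O(K\log(K/\nu))$. On the other hand, it is classical that for small $\nu$ this task needs $\Omega(K/\nu^2)$ clean points \citep[e.g.,][]{Can20}.

\section{Poisoning Attack against Finite Window Learners}\label{sec:window}

\citet{KloLas10} prefer finite windows because they adapt to changing traffic, and they found that the finite-window centroid is easier to displace than the infinite-window one. We now show that in their limited bandwidth model the choice of a finite window is no real restriction. Every secure learner can be replaced by a rule that sees only the last $N$ points. The rule even withstands an attacker who knows these points in advance.

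\subsection{Learning and Attack Model}

\begin{axiom}\label{ax:window}
A \emph{$(\lambda,\xi)$-corrupted window} of length $N$ arises as follows. First $\lceil(1-\lambda)N\rceil$ independent points are drawn from $P_\theta$. The attacker inspects them, deletes at most $\xi N$ of them, and adds arbitrary points until there are $N$.
\end{axiom}

Deletions allow for drift: points drawn from distributions close to $P_\theta$ in total variation can be coupled with a sample from $P_\theta$ so that few of them differ.

\subsection{Attack Effectiveness}

\begin{theorem}\label{th:window}
Suppose that a task has a $(\nu,\beta)$-secure learner of size $W$ with at most $2^b$ outputs. Let $0<\gamma\le\nu$ and $0<\eta<1$. Put $m=2$ in cases (a) and (b), and $m=\lceil2b/\eta^2\rceil$ in case (c). For every
\[
  N\ge\frac{4m}{\gamma^2}\ln\frac{2W}\eta
\]
there is a rule with the following guarantee on $(\nu-\gamma,\frac{\gamma}{4m})$-corrupted windows of length $N$.
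\begin{itemize}
\item[(a)] For a decision task with $\beta<\frac12$, it errs with probability at most $\eta$.
\item[(b)] For an estimation task with accuracy $\varepsilon$ and $\beta<\frac12$, it returns a point within $2\varepsilon$ of $c_\theta$ with probability at least $1-\eta$.
\item[(c)] For an arbitrary task, its expected loss is at most $\beta+\eta$.
\end{itemize}
\end{theorem}

\begin{proof}
Let $Q$ be the empirical distribution of the window. Call $\theta$ \emph{consistent} if
\[
  Qg_{\theta,v}\ge\Big(1-\nu+\frac\gamma2\Big)P_\theta g_{\theta,v}-\frac\gamma{2m}\qquad\text{for all non-final }v.
\]

The true parameter is consistent with probability at least $1-\eta/2$. Indeed, let $s=\ln(2W/\eta)$, and let $\mu\ge(1-\nu+\gamma)N\,P_\theta g_{\theta,v}$ be the expected sum of $g_{\theta,v}$ over the innocuous points. By the Chernoff bound, except with probability $e^{-s}$ this sum is at least $\mu-\sqrt{2\mu s}\ge(1-\gamma/2)\mu-s/\gamma$. Deletions lower the sum by at most $\gamma N/(4m)$, and insertions do not lower it. Since $s/\gamma\le\gamma N/(4m)$ and $(1-\gamma/2)(1-\nu+\gamma)\ge1-\nu+\gamma/2$, a union bound over $v$ proves the claim.

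Next let $\theta_1,\dots,\theta_m$ be consistent, and fix a non-final state $v$. Put $w=(1-\nu)/(1-\nu+\gamma/2)$, so that $1-w\ge\gamma/2$. Draw $x$ from $Q$ with probability $w$. Otherwise let $x$ maximize $f_{\theta_l,v}$ for a uniformly random $l$. For every $l$,
\[
  \E f_{\theta_l,v}(x)\ge\|f_{\theta_l,v}\|_\infty\Big(w\,Qg_{\theta_l,v}+\frac{1-w}m\Big)\ge(1-\nu)P_{\theta_l}f_{\theta_l,v}.
\]
Thus Eq.~\eqref{eq:steer} holds with $\delta=0$, and some output of the learner has average loss at most $\beta$ on $\theta_1,\dots,\theta_m$.

In cases (a) and (b) this means that any two consistent parameters share an output of loss zero. The rule picks a consistent $\theta'$ and returns $y_{\theta'}$ or $c_{\theta'}$, respectively.

In case (c), draw $\theta_1,\dots,\theta_m$ independently from any finitely supported prior on the consistent parameters. The maximal inequality used above shows that some output has prior expected loss at most $\beta+\sqrt{b\ln2/(2m)}\le\beta+\eta/2$. By the minimax theorem and compactness, some distribution on $\Y$ has expected loss at most $\beta+\eta/2$ for every consistent parameter. The rule samples from it. In all cases the output is arbitrary if no parameter is consistent.
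\end{proof}

A window rule is itself an online learner, so the theorem has a converse. We state it for decision tasks.

\begin{corollary}\label{cor:equiv}
Fix a decision task and $0<\gamma\le\nu$ with $\nu+\gamma<1$. Let $M^*$ be the least memory of a $(\nu,\frac13)$-secure learner. Let $N^*(\lambda)$ be the least $N\ge2/\gamma^2$ for which some rule errs with probability at most $\frac14$ on $(\lambda,0)$-corrupted windows of length $N$. Then
\[
  \Omega\big(\gamma^2N^*(\nu-\gamma)\big)\;\le\;M^*\;\le\;N^*(\nu+\gamma)\log_2|\X|+\log_2|\Y| .
\]
\end{corollary}

\begin{proof}
The lower bound is Theorem~\ref{th:window}(a) with $\eta=\frac14$. For the upper bound, store $N=N^*(\nu+\gamma)$ points and apply the rule. This takes at most $|\X|^N+|\Y|$ states. Except with probability $e^{-2\gamma^2N}<\frac1{12}$, at least $(1-\nu-\gamma)N$ points are innocuous. The first $\lceil(1-\nu-\gamma)N\rceil$ of them serve as the sample in Axiom~\ref{ax:window}, and all other points count as insertions.
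\end{proof}

\section{Poisoning Attack against Change Detection}\label{sec:centroid}

The two bounds of Corollary~\ref{cor:equiv} differ by the size of a point and by $\gamma^{-2}$. For the basic task of a security monitor, both factors disappear.

\subsection{Learning Model}

In \emph{change detection} the normal traffic has a known distribution $P_0$, and abnormal traffic has a distribution from a nonempty class $\mathcal C$. The learner must raise an alarm in the second case and stay silent in the first. The attacker may try to cause a false alarm or to suppress a true one.

\begin{definition}[Centroid dimension]
For $\rho>0$, let $D(\rho)$ be the least $D$ for which there is a feature map $\phi:\X\to[0,1]^D$ with $\|P\phi-P_0\phi\|_\infty>\rho$ for all $P\in\mathcal C$. If there is none, $D(\rho)=\infty$.
\end{definition}

Here $P\phi$ is the centroid of $P$ in feature space, and distances are taken in the maximum norm. The same covering number governs decision problems in the statistical query model \citep{Fel17}.

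\subsection{Attack Effectiveness}

\begin{theorem}\label{th:centroid}
Let $\nu,\beta\in(0,\frac12)$ and $\tau=\nu/(1-\nu)$.
\begin{itemize}
\item[(a)] Every $(\nu,\beta)$-secure change detector has memory at least $\log_2D(\tau)$.
\item[(b)] If $\gamma>0$ and $D=D(\tau+\gamma)<\infty$, there is a $(\nu,\beta)$-secure change detector with memory at most $\log_2D+2\log_2(n+2)$, where $n=\lceil8\gamma^{-2}\ln(2D/\beta)\rceil$.
\end{itemize}
\end{theorem}

\begin{proof}
(a) We show that the normalized gains $g_{0,v}$ of $P_0$, of which there are fewer than $W$, form a suitable feature map. Suppose instead that some $P\in\mathcal C$ has $|Pg_{0,v}-P_0g_{0,v}|\le\tau$ for all $v$. In state $v$, draw $x$ from $P$ with probability $1-\nu$, and otherwise let $x$ maximize $f_{0,v}$. Then $\E f_{P,v}(x)\ge(1-\nu)Pf_{P,v}$, and since $(1-\nu)\tau=\nu$,
\[
  \E f_{0,v}(x)=\|f_{0,v}\|_\infty\big((1-\nu)Pg_{0,v}+\nu\big)\ge(1-\nu)P_0f_{0,v}.
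\]
By Lemma~\ref{lem:steer}, one output has average loss at most $\beta<\frac12$ on $P_0$ and $P$. This is impossible.

(b) The detector examines the features one after another, using $n$ points for each. For feature $\phi_i$ it turns every point $x$ into a random bit of mean $\phi_i(x)$ and counts the ones. If the innocuous distribution is $P$, the conditional mean of each bit lies in
\[
  I_i(P)=\big[(1-\nu)P\phi_i,\;(1-\nu)P\phi_i+\nu\big].
\]
By the Azuma--Hoeffding inequality, with probability at least $1-2De^{-n\gamma^2/8}\ge1-\beta$ each observed frequency is within $\gamma/4$ of $I_i(P)$. For $P\in\mathcal C$ and some $i$, the distance between $I_i(P)$ and $I_i(P_0)$ exceeds $(1-\nu)(\tau+\gamma)-\nu\ge\gamma/2$. The detector therefore raises an alarm when a frequency is farther than $\gamma/4$ from $I_i(P_0)$. It runs for $Dn$ steps and has at most $n+2$ states at each time, so $W\le(Dn+1)(n+2)\le D(n+2)^2$.
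\end{proof}

Thus every secure detector, whatever its design, contains a centroid test. The threshold $\nu/(1-\nu)$ is the constant that \citet{KloLas10} obtained for their particular algorithm, and it also appears in the malicious noise bound of \citet{KeaLi93}.

\section{Poisoning Attack under a Secrecy Constraint}\label{sec:key}

Kerckhoffs's principle forbids a secret algorithm but permits a secret key. We therefore give the learner a register of $k$ bits, initially zero, which it may read and rewrite at random in every step and which the attacker cannot see. The attacker still sees the traffic and the ordinary state. The output is a function of the ordinary state, and $M$ counts ordinary states only.

\begin{proposition}\label{prop:key}
Suppose that a task has a $(\nu,\beta)$-secure learner with memory $M$ and $k$ hidden bits. Then for every $\eta>0$ it has a $(\nu,\beta+\eta)$-secure learner with no hidden bits and memory at most $M+2^k\log_2(2+2^kT/\eta)$.
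\end{proposition}

\begin{proof}
Let $q=\lceil2^kT/\eta\rceil$. The new learner stores the ordinary state $v$ and a distribution $\mu$ on register values whose probabilities are multiples of $1/q$. There are at most $(q+1)^{2^k}$ such distributions. On reading $x$ it samples $v'$ as the old learner would if its register had law $\mu$. It computes the conditional law $\tilde\mu$ of the new register given $v'$, and rounds it to $\mu'$ with $\TV(\tilde\mu,\mu')\le2^k/q$.

Since $\mu$ is a function of the visible history, an attack on the new learner defines an attack on the old one (extended arbitrarily to histories the new learner cannot produce). Modify the old learner by resampling its register after each step according to a maximal coupling of $\tilde\mu$ and $\mu'$. By induction, the register then has conditional law $\mu$ given the visible history, so that history is distributed as for the new learner. The resampling changes some register value with probability at most $T2^k/q\le\eta$.
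\end{proof}

All our lower bounds therefore persist until $2^k$ is comparable, up to a logarithmic factor, to the bound itself. The next section shows that they can collapse at that point.

\section{Case Study: Monitoring a Histogram}\label{sec:case}

Intrusion detection systems often describe traffic by the frequencies of tokens such as byte $n$-grams. Consider the simplest instance. The alphabet has an even number $K$ of symbols, $P_0$ is uniform, and $\mathcal C$ contains all $P$ with $\TV(P,P_0)\ge\varepsilon$. Without an attacker, $S$ bits and $T$ points must satisfy $ST=\Omega(K/\varepsilon^2)$ \citep{DiaGouKanRao19}, so a longer stream relaxes the bound on $S$ in proportion. Under poisoning it helps only through $\log T$.

\begin{theorem}\label{th:case}
Let $0<\varepsilon\le\frac12$, $0<\nu\le\varepsilon/8$ and $\beta=\frac13$.
\begin{itemize}
\item[(a)] A secure detector without hidden bits needs memory at least $\nu^2K/(3\varepsilon^2)-1$, and memory $O(\nu^2K/\varepsilon^2+\log(1/\nu))$ suffices.
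\item[(b)] With $\log_2K+O(\log(1/\varepsilon))$ hidden bits there is a secure detector for $T=O(K/\varepsilon^4)$ whose ordinary state holds only the clock and the final answer.
\item[(c)] For fixed $\nu$, $\varepsilon$ and $c$ there is a constant $C$ such that every secure detector with $T\le K^c$ and at most $\log_2K-\log_2\log_2K-C$ hidden bits has memory $\Omega(K)$.
\end{itemize}
\end{theorem}

\begin{proof}
(a) Following \citet{Pan08}, pair up the symbols and give the $i$-th pair the probabilities $(1\pm2\varepsilon s_i)/K$, with independent uniform signs $s_i$. The resulting $P_s$ lies in $\mathcal C$. By Hoeffding's inequality, each feature $\varphi:\X\to[0,1]$ satisfies
\[
  \Pr\big[|P_s\varphi-P_0\varphi|>\tau\big]\le2\exp\big(-\tau^2K/(4\varepsilon^2)\big).
\]
So $D(\tau)\ge\frac12\exp(\tau^2K/(4\varepsilon^2))$, and Theorem~\ref{th:centroid}(a) gives the lower bound for every $\beta<\frac12$.

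For the upper bound let $q=\lfloor\varepsilon^2/(27\tau^2)\rfloor$, which is at least $1$ because $\tau\le\varepsilon/6$. Split the alphabet into $\lceil K/q\rceil$ blocks of size at most $q$. Take a four-wise independent family of $O(q^2)$ vectors $s\in\{\pm1\}^q$ \citep{AloBabIta86}. For $P\in\mathcal C$ let $u_j$ be the restriction of $P-P_0$ to block $j$. From $\E\langle s,u_j\rangle^4\le3\|u_j\|_2^4$ and H\"older's inequality,
\[
  \E|\langle s,u_j\rangle|\ge\|u_j\|_2/\sqrt3\ge\|u_j\|_1/\sqrt{3q}.
\]
Hence some $s$ has $\sum_j|\langle s,u_j\rangle|\ge2\varepsilon/\sqrt{3q}\ge6\tau$. For suitable signs $t_j$, the feature equal to $(1+t_js)/2$ on block $j$ then separates $P$ from $P_0$ by at least $3\tau$. Thus $D(2\tau)=O(q^22^{K/q})$, and Theorem~\ref{th:centroid}(b) applies with $\gamma=\tau$.

(b) Let $r=\lceil16/\varepsilon^2\rceil$ and work in rounds of $rK$ points. Before each round pick a hidden uniform symbol. Count its occurrences, stopping at $r$, and add $1-\text{count}/r$ to a hidden total. The traffic does not depend on the hidden symbol. Given the empirical distribution $Q$ of the round, the expected increment is therefore $\sum_x(1/K-Q(x))_+=\TV(Q,P_0)$. Given the earlier rounds, the innocuous distribution $P$ satisfies $\E\,\TV(Q,P)\le\nu+1/(2\sqrt r)\le\varepsilon/4$. So the conditional mean of the increment is at most $\varepsilon/4$ for $P=P_0$ and at least $3\varepsilon/4$ for $P\in\mathcal C$. By the Azuma--Hoeffding inequality, $O(\varepsilon^{-2})$ rounds separate the two cases.

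(c) Apply Proposition~\ref{prop:key} with $\eta=\frac1{12}$. The additional memory is $O((c+1)2^{-C}K)$, which for large $C$ is at most $\nu^2K/(6\varepsilon^2)$. Now use the lower bound in (a).
\end{proof}

For fixed $\varepsilon$ this task needs $\Omega(\sqrt K)$ clean points \citep{Pan08}. Part (b) therefore shows that Theorem~\ref{th:main} requires a visible state. The clock cannot be left out of $M$ either, since the detector in part (a) keeps only $O(\log(K/\nu))$ bits besides it.

\section{Discussion and Conclusions}\label{sec:discussion}

We have shown that the security of online learning can be analyzed without fixing the algorithm or the task. An attacker who sees the state and supplies a constant fraction of the traffic forces the memory of a learner up to the sample complexity of its task, apart from logarithmic factors.

The closest work concerns adaptive inputs to streaming algorithms. \citet{AjtBraJaySilSunWooZho22} introduced the white-box streaming model and derived memory bounds from deterministic communication complexity. Their attacker writes the entire stream, whereas ours can neither alter nor delay the innocuous points. \citet{KapManNisSte21} separated adaptive from oblivious streaming by turning a small-space algorithm for one specially built problem into a mechanism for adaptive data analysis. Like them, we use the principle that short descriptions generalize \citep{DwoFelHarPitReiRot15}. Here it takes the form of a union bound over states. Lemmas~\ref{lem:steer} and~\ref{lem:tree} are what make it applicable to every task and to an attacker who can only insert.

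Several results connect memory and robustness for particular problems. \citet{Fen17} derives space bounds for robust PAC learning from communication bounds. \citet{ManPra26} extend the finite-memory testing theory of \citet{HelCov70} to adversarial binary hypothesis testing. \citet{DiaKanPenPit22} give streaming estimators with nearly linear memory when the contamination has a fixed distribution. \citet{MahMah19} give efficient online attacks on general learners, which amplify an existing probability of failure and do not involve memory. On the side of upper bounds, \citet{SteValWag16} showed that statistical queries can be implemented in small memory. Theorem~\ref{th:centroid}(b) is a simple construction of this kind, and part (a) shows that under poisoning it is essentially optimal for change detection.

Some ingredients of the proofs are borrowed. The rule of Theorem~\ref{th:window} is a minimum distance estimator in the manner of \citet{Yat85}, with test functions supplied by the attack. In Lemma~\ref{lem:tree}, the random exchange of two batches follows the symmetrization of \citet{SteZak20}. The sum over scales resembles the chaining of mutual information \citep{AsaAbbVer18}, and revealing signs one at a time is the conditioning device of \citet{RagTan12}.

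Three questions remain open. We do not know whether the factor $\log^4$ in Theorem~\ref{th:main} is needed. For general tasks and the stronger attacker of Axiom~\ref{ax:window}, our window is longer by a factor $b$, and we have not determined its optimal length. Finally, it is open whether the main theorem holds for learners that are secure only against efficient attackers.

\appendix

\section{Notation Summary}

\begin{center}
\begin{tabular}{ll}
$P_\theta$, $L$ & innocuous distribution and loss\\
$\nu$, $\tau$ & fraction of attack points, and $\nu/(1-\nu)$\\
$T$, $W$, $M$ & stream length, number of states, memory $\log_2W$\\
$b$ & the learner has at most $2^b$ outputs\\
$U_\theta(v)$ & one minus the worst-case expected loss from state $v$\\
$f_{\theta,v}$, $g_{\theta,v}$ & gain and normalized gain\\
$J$, $n$ & depth of the binary tree and batch size\\
$m$ & number of parameters steered for at once\\
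$N$ & sample size or window length\\
$D(\rho)$ & centroid dimension
\end{tabular}
\end{center}

\section{Auxiliary Material and Proofs}

\subsection{Facts on Relative Entropy}

All variables below take finitely many values, and logarithms are natural. Besides the chain rule and the convexity of $\KL$, we use three standard facts.
\begin{itemize}
\item[(F1)] The divergence of a joint law from a product law is at least the sum of the divergences of the marginals.
\item[(F2)] For any kernel $p$, we have $I(A;B\mid C)\le\E\,\KL\big(\law(B\mid A,C)\,\|\,p(\cdot\mid C)\big)$.
\item[(F3)] If two laws on $\{\pm1\}$ have means $e$ and $e'$, then $(e-e')^2$ is at most twice their divergence (Pinsker's inequality).
\end{itemize}

\subsection{Proof of Lemma~\ref{lem:tree}}\label{app:tree}

Every value $f_{\theta_l}(x)$ is at most $mh$, so $G\le mh$. On the event of the lemma we thus have $\delta/m<h\le1$. This range is covered by $\lceil\log_2(m/\delta)\rceil$ intervals $(H/2,H]$. It suffices to fix $H$ and to show that the event
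\[
  \mathcal B=\{H/2<h\le H,\ \ G>(1+\gamma)h\}
\]
has probability at most $\exp(-\gamma^2n/(100J^3))$. Assume that $\Pr[\mathcal B]=e^{-\Lambda}>0$.

Draw the tree \emph{conditioned on $\mathcal B$}, and independently choose a uniformly random path from the root to a terminal. Let $Z_0,\dots,Z_J$ and $Z_{J+1}=\theta$ be the labels on this path. Unless the reference law is named, all laws and expectations below refer to this conditioned experiment. Put
\[
  a_j=\frac1n\sum_{i=1}^n\E f_\theta(Z_{j,i}),\qquad 0\le j\le J.
\]
We show that $a_J$ is larger than $a_0$ by a factor $1+\gamma$, while consecutive $a_j$ are close unless $\Lambda$ is large.

\paragraph{(a) Deep labels are barely affected by the conditioning.}
Let $m_k=2^{\min(k,J)}$ be the number of vertices at depth $k$, and let
\[
  \Lambda_k=\E\,\KL\big(\law(Z_k\mid Z_{<k})\,\|\,p_k(\cdot\mid Z_{<k})\big),\qquad0\le k\le J+1.
\]
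The divergence of the conditioned tree from the unconditioned one equals $\Lambda$. Split it by depth using the chain rule. Given the labels above depth $k$, the unconditioned law at depth $k$ is a product. By (F1), the term for depth $k$ is at least
\[
  m_k\,\E\,\KL\big(\law(Z_k\mid\text{all labels above depth $k$},\,u_k)\,\|\,p_k(\cdot\mid Z_{<k})\big),
\]
where $u_k$ is the vertex of the random path at depth $k$. By convexity this is at least $m_k\Lambda_k$. Hence
\begin{equation}\label{eq:budget}
  \sum_{k=0}^{J+1}m_k\Lambda_k\le\Lambda .
\end{equation}

\paragraph{(b) The first and the last batch.}
The root batch is shared by all terminals, so averaging over the path gives $a_0\le\E h$.

For the last batch, consider first the unconditioned tree. Given the labels above depth $J$, the $m$ pairs formed by a batch at depth $J$ and the terminal label below it are independent, and each follows the reference law given its ancestors. If we also condition on all terminal labels, the batch above $\theta_l$ therefore has law $P_{\theta_l}^n$. The event $\mathcal B$ depends only on the terminal labels, so this remains true given $\mathcal B$. Consequently
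\begin{equation}\label{eq:ends}
  a_0\le\E h,\qquad a_J=\E G\ge(1+\gamma)\E h,\qquad\E h\ge H/2 .
\end{equation}

\paragraph{(c) Exchanging consecutive batches.}
Fix $j<J$. Let $\sigma_1,\dots,\sigma_n$ be uniform signs, independent of each other and of everything else. Set
\[
  (X_i,X_i')=\begin{cases}(Z_{j+1,i},\,Z_{j,i})&\text{if }\sigma_i=+1,\\(Z_{j,i},\,Z_{j+1,i})&\text{if }\sigma_i=-1,\end{cases}
  \qquad\Delta_i=f_\theta(X_i)-f_\theta(X_i').
\]
Then $n(a_{j+1}-a_j)=\sum_i\E[\sigma_i\Delta_i]$. For $j+1\le k\le J+1$ let
\[
  \mathcal O_k=(Z_{<j},X,X',Z_{j+2},\dots,Z_k).
\]
This is the path down to depth $k$, except that the points of batches $j$ and $j+1$ are shown in randomly exchanged pairs. Note that $(\mathcal O_k,\sigma)$ and $(Z_{\le k},\sigma)$ determine each other. Define
\[
  e_{i,k}=\E[\sigma_i\mid\mathcal O_k,\sigma_{<i}],\qquad d_{i,k}=\E[\Delta_i\mid\mathcal O_k,\sigma_{<i}],\qquad e_{i,j}=0 .
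\]
The variable $\Delta_i$ is a function of $\mathcal O_{J+1}$. Therefore $\E[\sigma_i\Delta_i]=\E[e_{i,J+1}\Delta_i]$, and telescoping in $k$ gives
\begin{equation}\label{eq:tele}
  n(a_{j+1}-a_j)=\sum_{k=j+1}^{J+1}\sum_{i=1}^n\E\big[(e_{i,k}-e_{i,k-1})\,d_{i,k}\big].
\end{equation}
We bound the two factors separately.

\paragraph{(d) Each level reveals little about the signs.}
Let $\Lambda_{j+1}'=\Lambda_j+\Lambda_{j+1}$, and $\Lambda_k'=\Lambda_k$ for $k\ge j+2$. We claim that
\begin{equation}\label{eq:signs}
  \sum_i\E(e_{i,k}-e_{i,k-1})^2\le2\Lambda_k' .
\end{equation}

Let first $k\ge j+2$. By (F3) and the chain rule, the left-hand side is at most
\[
  2\sum_iI(\sigma_i;Z_k\mid\mathcal O_{k-1},\sigma_{<i})=2\,I(\sigma;Z_k\mid\mathcal O_{k-1}).
\]
The kernel $p_k(\cdot\mid Z_{<k})$ depends only on the multiset of points in $Z_{<k}$, so it is a function of $\mathcal O_{k-1}$. Since $\sigma$ is independent of the labels, $\law(Z_k\mid\sigma,\mathcal O_{k-1})=\law(Z_k\mid Z_{<k})$. Now (F2) bounds the mutual information by $\Lambda_k$.

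For $k=j+1$, (F3) and the chain rule bound the left-hand side by
\[
  2\,\E\,\KL\big(\law(\sigma\mid\mathcal O_{j+1})\,\|\,\text{uniform}\big).
\]
Under the reference law, with the signs adjoined in the same way, $\sigma$ is uniform and independent of $\mathcal O_{j+1}$, because the points are exchangeable. By the chain rule, the expected divergence in the last display is at most that of $\law(\sigma,X,X'\mid Z_{<j})$ from its reference counterpart. Passing to $(\sigma,Z_j,Z_{j+1})$ is a bijection, so the latter equals $\Lambda_j+\Lambda_{j+1}$. This proves Eq.~\eqref{eq:signs}.

\paragraph{(e) Shallow levels cannot predict a large value of $f$.}
Condition on the whole tree, on $\sigma$, and on the vertex $u_k$, where $k\ge j+1$. This determines $\mathcal O_k$, and $\theta$ is the label of a uniformly random one of the $m/m_k$ terminals at or below $u_k$. As $f\ge0$, the conditional mean of $f_\theta(X_i)$ is at most
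\[
  \frac{m_k}m\sum_{l=1}^mf_{\theta_l}(X_i)\le m_kh\le m_kH .
\]
By the tower property, $r=\E[f_\theta(X_i)\mid\mathcal O_k,\sigma_{<i}]$ lies in $[0,m_kH]$, and so does the corresponding quantity $r'$ for $X_i'$. Hence $d_{i,k}^2=(r-r')^2\le m_kH(r+r')$, and
\begin{equation}\label{eq:values}
  \sum_i\E\,d_{i,k}^2\le m_kH\,n\,(a_j+a_{j+1}).
\end{equation}

\paragraph{(f) Conclusion.}
The factor $m_k$ lost in Eq.~\eqref{eq:values} is the one gained in Eq.~\eqref{eq:budget}. Indeed, $m_{j+1}=2m_j$ implies $\sum_{k>j}m_k\Lambda_k'\le2\Lambda$. Apply the Cauchy--Schwarz inequality to Eq.~\eqref{eq:tele}, first for each $k$ and then over the at most $J+1$ values of $k$:
\[
  n|a_{j+1}-a_j|\le\sum_{k=j+1}^{J+1}\sqrt{2\Lambda_k'\,m_kHn(a_j+a_{j+1})}\le2\sqrt{(J+1)\Lambda Hn(a_j+a_{j+1})}.
\]
Since $\sqrt{a_j+a_{j+1}}\le\sqrt{a_j}+\sqrt{a_{j+1}}$, we get $|\sqrt{a_{j+1}}-\sqrt{a_j}|\le2\sqrt{(J+1)\Lambda H/n}$. Sum over $j$ and use Eq.~\eqref{eq:ends} together with $\sqrt{1+\gamma}-1\ge2\gamma/5$ for $\gamma\le1$:
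\[
  \frac{2\gamma}5\sqrt{\frac H2}\le\sqrt{a_J}-\sqrt{a_0}\le2J\sqrt{\frac{(J+1)\Lambda H}n}.
\]
It follows that $\Lambda\ge\gamma^2n/(50J^2(J+1))\ge\gamma^2n/(100J^3)$. \qed

\end{document}
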